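# Predictor-based networked control under small delay uncertainty: delay-independent triggering and the workload cost of long delays

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear plant is controlled through two networks with a known total transport delay $r$ and an unknown actuation delay of at most $\mu_M$. We show that any sampling bound and triggering threshold that robustly stabilize the loop without transport delay can be kept for every $r$, with a decay rate $\alpha$. It suffices that the predictor use the transmitted values and that $\mu_M$ and $\mu_M\|e^{(A+\alpha I)r}B\|$ be small.

We then look for the least number of control packets per unit time among all causal controllers that send in periodic slots. For single-input plants with real simple unstable eigenvalues $\lambda_1>\dots>\lambda_p$, we find its exact asymptotics as $\mu_M\to0$ with $r=\theta\ln(1/\mu_M)$, $0<\theta<1/\lambda_1$. The leading constant is the value of a deterministic scheduling problem, which we solve for $p\le2$ and estimate within a factor of three for all $p$. To leading order, the delay is free exactly when $\theta\le1/(\lambda_1+\dots+\lambda_p)$. As $\theta\to1/\lambda_1$, the cost tends to $p$ packets per round trip.

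## 1 Introduction

A networked control system closes its loop through channels that sample and delay the signals. A known delay of any length can be compensated by a predictor [1, 2], also under sampled [3] or event-triggered [4] control. Continuous-time predictors tolerate a small delay uncertainty [5, 6].

The sampled case with uncertain delays was treated by Selivanov and Fridman [7]. Their Theorem 1 gives linear matrix inequalities (LMIs) for the stability of an event-triggered predictor loop. The prediction residual and the triggering error enter these LMIs multiplied by $e^{Ar}$. For an unstable plant, the sampling interval and the triggering error therefore have to shrink as $r$ grows [7, Remarks 3 and 4]. Conditions independent of $r$ are obtained there only for $\mu_M=0$. The extensions to observers [8] and sub-predictors [9] also give sufficient LMIs, and they do not determine how many packets are needed.

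Our first result removes the dependence of the sampling interval and the threshold on $r$. The residual consists of short pulses, so its integral is small even though its amplitude is not. This is visible in exact discretizations such as [10]. We combine it with a total variation bound and a weighted small-gain argument in the spirit of [5].

Next, we let the controller send in periodic slots and minimize the network workload. Data-rate theorems [11] count bits, as do their versions with uncertain delays [12]. Limits caused by clock offsets are studied in [13]. Here the packets carry real numbers, and the only uncertainty is their arrival time. It acts as a multiplicative actuation error, so the closest idea is the control capacity of a scalar plant [14]. With several unstable modes and a long delay, the packets in flight cannot correct one another. We determine the resulting cost for single-input plants with real simple unstable eigenvalues.

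## 2 Predictor driven by the transmitted signals

Let the plant be
$$\dot x(t)=Ax(t)+Bu(t),\qquad x\in\mathbb R^n,\quad u\in\mathbb R^m,\tag{1}$$
with $(A,B)$ stabilizable. We use the network model of [7]. The state is sampled at instants $0=s_0<s_1<\dots\to\infty$ with $s_{k+1}-s_k\le h$. The time-stamped sample reaches the controller at
$$\xi_k=s_k+r_0+\eta_k,\qquad 0\le\eta_k\le\eta_M,\qquad \xi_k\le\xi_{k+1}.$$
A control packet travels for a time $r_1+\mu_k$, where $\mu_k\in[0,\mu_M]$ is unknown. Packets arrive in order. The input $u$ is the last value received, and it is zero before the first arrival. Put
$$r=r_0+r_1,\qquad \tau_M=r+h+\eta_M+\mu_M .$$
The loop is *exponentially stable with decay rate* $\alpha$ if $|x(t)|\le Me^{-\alpha t}|x(0)|$, with one $M$ for all admissible sampling and delay sequences.

In this section and the next, the controller acts at the instants $\xi_k$. It computes $u_k=Kz(s_k)$, where
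$$z(t)=e^{Ar}x(t)+\int_{t-r_1}^{t+r_0}e^{A(t+r_0-s)}Bv(s)\,ds .\tag{2}$$
Given $\Omega>0$ and $\sigma\in[0,1)$, it stays silent and sets $\hat u_k=\hat u_{k-1}$ if
$$(\hat u_{k-1}-u_k)^T\Omega(\hat u_{k-1}-u_k)\le\sigma u_k^T\Omega u_k .\tag{3}$$
Otherwise it sends $\hat u_k=u_k$. Here $\hat u_{-1}=0$, and
$$v=0\ \text{ before }\xi_0,\qquad v=\hat u_k\ \text{ on }[\xi_k,\xi_{k+1}).\tag{4}$$
In [7] the choice (4) is reserved for $\mu_M=0$. We use it for $\mu_M>0$ as well. Differentiating (2) gives
$$\dot z(t)=Az(t)+Bv(t+r_0)+e^{Ar}B\delta(t),\tag{5}$$
$$\delta(t)=u(t)-v(t-r_1)=-\sum_k(\hat u_k-\hat u_{k-1})\,\mathbf 1_{[\xi_k+r_1,\,\xi_k+r_1+\mu_k)}(t),\tag{6}$$
where the sum runs over the sent packets.

## 3 Event-triggering with delay-independent parameters

Our hypothesis involves neither $r$ nor $\mu_M$.

**Assumption 1.** There are $M_0,\alpha_0>0$ with the following property. For all admissible $s_k,\eta_k$ and all matrices $\Gamma_k$ with $\Gamma_k^T\Omega\Gamma_k\le\sigma\Omega$, the solutions of
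$$\begin{aligned}\dot z(t)&=Az(t),&&t\in[0,\eta_0),\\ \dot z(t)&=Az(t)+B(I+\Gamma_k)Kz(s_k),&&t\in[s_k+\eta_k,\,s_{k+1}+\eta_{k+1})\end{aligned}\tag{7}$$
satisfy $|z(t)|\le M_0e^{-\alpha_0t}|z(0)|$.

Any stability test that uses the triggering rule only through the bound on its error verifies this assumption. An example is the LMI test of [7, Proposition 1] with $\Omega>0$.

**Theorem 1 (Delay-independent triggering).** *Let Assumption 1 hold and $0<\alpha<\alpha_0$. There is $c>0$, independent of $r_0$ and $r_1$, such that (1)–(4) is exponentially stable with decay rate $\alpha$ whenever*
$$\mu_M\le1,\qquad \mu_M\|e^{(A+\alpha I)r}B\|\le c .$$

*Proof.* See Appendix A.

**Remark 1.** Thus $K$, $h$, $\eta_M$ and $\sigma$ are chosen once for all $r$, and only $\mu_M$ has to decrease. That decrease is unavoidable by Remark 3. The constant $c$ is not optimized, so for a particular $r$ the LMIs of [7] may certify a larger $\mu_M$.

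**Remark 2.** For $\sigma=0$, Assumption 1 is also necessary for exponential stability. Indeed, if $\mu_k\equiv0$, then $z(t)=x(t+r)$ solves (7).

## 4 Slotted transmissions with minimal workload

From now on the controller may send at the *slots* $0,d,2d,\dots$, where $0<\mu_M\le d/2$. At each slot, a *slotted controller* decides whether and what to send, as a Borel function of the data received so far. It may be nonlinear, time-varying or event-triggered. The actuators still need no clock.

The *workload* is the worst-case value of $\limsup_{t\to\infty}N(t)/t$, where $N(t)$ counts the control packets sent by time $t$. Let $\rho^*$ be the infimum of the workloads of the slotted controllers that give exponential stability with some decay rate.

Set
$$\bar A=\begin{bmatrix}A&B\\0&0\end{bmatrix},\qquad \bar B=\begin{bmatrix}0\\I\end{bmatrix}.$$
Throughout, we assume that no two distinct eigenvalues of $\bar A$ differ by a multiple of $2\pi i/d$. Let $\alpha>0$ be such that no eigenvalue of $A$ has real part $-\alpha$ and the uncontrollable ones have smaller real parts.

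Block-diagonalize $\bar A$. Let $(F,b)$ be the part of $(\bar A,\bar B)$ whose eigenvalues have real parts above $-\alpha$. By the Hautus test, $(F,b)$ and $(e^{-Fd},b)$ are controllable. The minimal polynomial of $\bar A$ has degree at most $n+1$, so
$$[\,b,\ e^{-Fd}b,\ \dots,\ e^{-nFd}b\,]\quad\text{has full row rank.}\tag{8}$$
We call $n+1$ packets in consecutive slots a *burst*.

Fix sending slots $\vartheta_1<\vartheta_2<\cdots$ and weights $w_k>0$ with $\sup_k w_ke^{\alpha\vartheta_k}<\infty$. Define
$$a_k=\vartheta_k+r_1+\mu_M/2,\qquad G_k=e^{-Fa_k}b,$$
$$\|\zeta\|_t=\inf\Big\{\sum_{\vartheta_k\ge t}\frac{|c_k|}{w_k}\ :\ \zeta=\sum_{\vartheta_k\ge t}G_kc_k\ \text{ (a finite sum)}\Big\}.$$
This is the *cost* of cancelling an error $\zeta$ with the packets still available at time $t$.

**Lemma 1.** *Let $\|\cdot\|_t$ be finite for every $t$. Suppose that, for some $q\in(0,1)$,*
$$\frac{\mu_M}{2}\,w_k\,\big\|Fe^{-Fs}G_k\Delta\big\|_{\vartheta_k+\tau_M}\le q|\Delta|\tag{9}$$
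*for all $k$, $|s|\le\mu_M/2$ and $\Delta\in\mathbb R^m$. Then a controller sending only at the slots $\vartheta_k$ gives exponential stability with decay rate $\alpha$.*

*Proof.* See Appendix B, where the controller is constructed.

**Theorem 2 (Arbitrary plant and sampling).** *There is $c=c(A,B,\alpha,d)>0$ such that the following holds for all $r_0,r_1,h,\eta_M$. If $T\ge\tau_M+nd$ is a multiple of $d$ and $\mu_M\|e^{(\bar A+\alpha I)T}\|\le c$, then a slotted controller with workload $(n+1)/T$ gives exponential stability with decay rate $\alpha$.*

*Proof.* Start a burst at each time $jT$ and give its packets the weight $e^{-\alpha jT}$. Using (8), expand the vector in (9) over the next burst. The left side of (9) is then at most $C\mu_Me^{\alpha T}\|e^{FT}\||\Delta|$, and $\|e^{FT}\|\le C\|e^{\bar AT}\|$. Apply Lemma 1. ∎

**Remark 3.** A scalar argument, like the worst-case one in [14], gives two necessary conditions. Let $\phi^*A=\lambda\phi^*$ with $\phi\ne0$ and $\operatorname{Re}\lambda>0$. Put $\kappa=|1-e^{-\lambda\mu_M}|/2$. No packet arrives during the time $d/2$ before $t=jd+r_1$, so
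$$\phi^*\big(x(t)-x(t-d/2)\big)=\lambda^{-1}(1-e^{-\lambda d/2})\,\phi^*\dot x(t^-).\tag{10}$$
Hence stability keeps $\phi^*\dot x(t^-)$ bounded at these instants.

The quantity $Y=e^{-\lambda t}\phi^*\dot x$ changes only at arrivals. Take a group of packets whose contents do not depend on their own delays. It adds some $\beta$ to $Y$ if all its $\mu_k$ equal $0$, and $\beta e^{-\lambda\mu_M}$ if all equal $\mu_M$. Since
$$(e^{-\lambda\mu_M}-1)Y=e^{-\lambda\mu_M}(Y+\beta)-(Y+\beta e^{-\lambda\mu_M}),$$
one of the two outcomes has modulus at least $\kappa|Y|$. As groups we may take all packets sent in $[jr,(j+1)r)$, or single packets. Stabilization therefore requires
$$\kappa e^{r\operatorname{Re}\lambda}\le1,\qquad \rho^*\ge\frac{\operatorname{Re}\lambda}{\ln(1/\kappa)} .$$
The first condition also applies to (2)–(4) with $s_k=kd$ and $\eta_k=0$, because a common shift of the slots does not affect the argument.

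Theorem 2 and Remark 3 leave a gap of a factor $n+1$ in the workload. We close it under the following hypothesis.

**Assumption 2.** The plant has one input, and its eigenvalues in the open right half-plane are real and simple: $\lambda_1>\dots>\lambda_p>0$, $p\ge1$.

Eigenvalues on the imaginary axis are not restricted. Put
$$L=\ln(1/\mu_M),\qquad H=\lambda_1+\dots+\lambda_p,\qquad r=\theta L,\qquad g=1-\lambda_1\theta .$$
By Remark 3, stabilization is impossible for $\theta>1/\lambda_1$ and large $L$. For $0<\theta<1/\lambda_1$ we introduce a scheduling problem.

Place $p$ particles at height $0$ at time $0$. Denote their ordered, right-continuous heights by $y_1\le\dots\le y_p$. The $i$th lowest particle falls with speed $\lambda_i$. A *lift with target* $\ell$ moves the lowest particle to height $\ell$, unless it is already higher:
$$y_i\leftarrow\max\{y_i,\min\{y_{i+1},\ell\}\},\qquad y_{p+1}=\infty .\tag{11}$$
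A *schedule* consists of a horizon $T>0$ and $N$ lifts at instants in $[\theta,T]$, which may coincide. A lift at time $t$ has the target $y_1(t-\theta)+g$. The schedule is *recovering* if $y_1(T)\ge0$. Define
$$R(\theta)=\inf\{N/T:\ \text{the schedule is recovering}\}.$$
Time in this problem runs backwards, in units of $L$. The heights are scaled logarithms of the axes of the set of errors that later packets can cancel.

**Theorem 3 (Minimal workload).** *Let Assumption 2 hold. Fix $h,\eta_M,d$ and $\theta\in(0,1/\lambda_1)$, and let $r_0+r_1=\theta\ln(1/\mu_M)$. Then*
$$\lim_{\mu_M\to0}\ \rho^*\ln(1/\mu_M)=R(\theta).$$

*Proof.* See Appendix C.

**Proposition 1.** *For $0<\theta<1/\lambda_1$, let*
$$R_-(\theta)=\max_{1\le k\le p}\frac{k\lambda_k+\lambda_{k+1}+\dots+\lambda_p}{1-(\lambda_1-\lambda_k)\theta}.$$
*Then $R_-\le R\le\min\{p\lambda_1,\,3R_-\}$. If $\theta\le1/H$, then $R=H$. If $p=2$, then*
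$$R(\theta)=\max\Big\{\lambda_1+\lambda_2,\ \frac{2\lambda_2}{1-(\lambda_1-\lambda_2)\theta}\Big\}.$$

*Proof.* See Appendix D.

**Remark 4.** For $p\ge2$, the term with $k=2$ exceeds $H$ exactly when $\theta>1/H$. So, to leading order, the delay is free if and only if $\theta\le1/H$. The term with $k=p$ shows that $\theta R(\theta)\to p$ as $\theta\uparrow1/\lambda_1$. Since $r\rho^*\to\theta R(\theta)$, the cost near the stabilizability limit is $p$ packets per round trip. For $p\ge3$ and $1/H<\theta<1/\lambda_1$, we have not found a closed form for $R$.

## 5 Example: cart with an inverted pendulum

We take the benchmark of [7], $\ddot y=-\varphi+u/10$, $\ddot\varphi=\frac{10}{3}\varphi-u/30$, with $r_0=r_1=0.2$ and $\eta_M=\mu_M=\alpha=0.01$. The plant is controllable. The eigenvalues of $F$ are $\lambda=\sqrt{10/3}$ and a triple zero.

Choose $d=1$, $\vartheta_k=k$ and $w_k=e^{-\alpha k}$. For $|s|\le0.005$ put
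$$P(\zeta)=\zeta\big[(1-\zeta)+(\tfrac32-s)(1-\zeta)^2+\beta(1-\zeta)^3\big]=\sum_{l=1}^4P_l\zeta^l .$$
This polynomial agrees with $-\zeta^s\ln\zeta$ up to second order at $\zeta=1$. Choose $\beta$ so that the two also agree at $\zeta=e^{-\lambda}$. Since $1-e^{-\lambda}=0.8389\ldots$ and $11.2<\lambda e^{\lambda(1-s)}<11.44$, we get $0<\beta<16.2$. Hence
$$Fe^{-Fs}G_k=\sum_{l=1}^4P_lG_{k+l},\qquad \sum_l|P_l|\le2+4\cdot1.505+8\cdot16.2<138 .$$
Therefore (9) holds with $q=0.005\cdot138\,e^{0.04}<0.72$ whenever $\tau_M\le1$, that is, for $h\le0.58$.

Over 20 seconds this design uses 20 control packets and 35 periodic measurements, whatever the initial state and the delays. For the same network and decay rate, [7] reports $h=0.0315$, which gives 635 measurements, and 116 control packets in a simulation. The total falls from 751 to 55. The comparison does not cover the overshoot constant $M$, which can be large in our design.

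## 6 Conclusions

When the predictor uses the transmitted values, a long transport delay restricts the delay uncertainty but not the sampling interval or the triggering threshold. For slotted control of single-input plants with real simple unstable eigenvalues, we found how the least workload depends on the delay as the uncertainty tends to zero. The exact constant for complex or repeated unstable eigenvalues, several inputs, or unslotted sending is not determined here.

## Appendix A. Proof of Theorem 1

Fix a solution and $T>0$. Let $E=e^{Ar}B$ and
$$Z=\sup_{0\le t\le T}e^{\alpha t}|z(t)|,\qquad W=\sup_{0\le t\le T}e^{\alpha t}\int_{t-1}^t|\delta(s)|\,ds .$$
Both are finite. The constants $C$ below do not depend on $r_0,r_1,\mu_M,T$ or the solution.

*Bound on $Z$.* By (3), $e_k=\hat u_k-u_k$ satisfies $e_k^T\Omega e_k\le\sigma u_k^T\Omega u_k$. Put $\Gamma_k=e_ku_k^T\Omega/(u_k^T\Omega u_k)$, with $\Gamma_k=0$ if $u_k=0$. Then $e_k=\Gamma_ku_k$ and $\Gamma_k^T\Omega\Gamma_k\le\sigma\Omega$. With these matrices frozen, (5) is the linear system (7) forced by $E\delta$.

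Let $\Phi(t,s)\zeta$ be the unforced solution that vanishes before $s$ and equals $\zeta$ at $s$. It obeys $\dot z=Az$ until the first sampling instant $s_k\ge s$. From then on it is a time shift of a solution covered by Assumption 1. Hence $\|\Phi(t,s)\|\le Ce^{-\alpha_0(t-s)}$. By superposition,
$$z(t)=\Phi(t,0)z(0)+\int_0^t\Phi(t,s)E\delta(s)\,ds .$$
Splitting the integral into unit intervals and using $\alpha<\alpha_0$, we get
$$Z\le C\big(|z(0)|+\|E\|W\big).\tag{12}$$

*Bound on $W$.* A pulse in (6) can meet $[t-1,t]$ only if $s_k\in[t-r-\eta_M-2,\ t-r]$. Let $k_1,\dots,k_2$ be these indices. The sent values form a subsequence of $\{u_k\}$, so
$$\sum_{k=k_1}^{k_2}|\hat u_k-\hat u_{k-1}|\le|\hat u_{k_1-1}|+|u_{k_1}|+\|K\|\int_{s_{k_1}}^{s_{k_2}}|\dot z(s)|\,ds .$$
By (5) and $|\hat u_k|\le C|z(s_k)|$, the right side is at most $Ce^{-\alpha(t-r)}(Z+\|E\|W)$. Each pulse lasts at most $\mu_M$. Therefore
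$$\|E\|W\le C\mu_Me^{\alpha r}\|E\|\,(Z+\|E\|W)\le Cc\,(Z+\|E\|W).$$

For small $c$, this inequality and (12) give $Z\le C|z(0)|$ for every $T$. Thus $z$ and $v$ decay at rate $\alpha$. So does $x$, by (2) and $z(0)=e^{Ar}x(0)$. ∎

## Appendix B. Proof of Lemma 1

Let $\Delta_k$ be the increment of the control value in packet $k$, and let $\bar u(t)=\sum_{a_k\le t}\Delta_k$. Let $\chi$ denote the $F$-coordinates of $(x,\bar u)$. Since $\bar A\bar B=\operatorname{col}\{B,0\}$,
$$X(t):=e^{-Ft}\chi(t)-\sum_{a_k\le t}G_k\Delta_k=\chi(0)+\int_0^te^{-Fs}Fb\,(u-\bar u)(s)\,ds .\tag{13}$$

*The controller.* At time $\xi_j$ it knows the prediction error $\varepsilon_j=X(s_j)-X(s_{j-1})$, where $\varepsilon_0=X(0)$. It chooses a finite expansion
$$-\varepsilon_j=\sum_{\vartheta_k\ge\xi_j}G_kc_{jk},\qquad \gamma_j:=\sum_k\frac{|c_{jk}|}{w_k}\le q^{-1/2}\|\varepsilon_j\|_{\xi_j}.$$
For a Borel choice, take the shortest initial run of available packets that allows this, and then the feasible coefficients of least Euclidean norm. Packet $k$ carries the increment $\Delta_k=\sum_{\xi_j\le\vartheta_k}c_{jk}$.

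*Summability.* The difference $u-\bar u$ is a sum of pulses $\pm\Delta_k$. The $k$th pulse lies between $a_k$ and the actual arrival time, so it lasts at most $\mu_M/2$. If it meets $(s_{j-1},s_j]$, then $\xi_j\le\vartheta_k+\tau_M$. The cost $\|\cdot\|_t$ is subadditive and nondecreasing in $t$. Hence (9) and (13) give
$$\sum_{j=1}^J\gamma_j\le q^{1/2}\sum_{\vartheta_k<s_J}\frac{|\Delta_k|}{w_k}\le q^{1/2}\sum_{j=0}^J\gamma_j .$$
Since $\gamma_0\le C|x(0)|$, it follows that $\sum_{j,k}e^{\alpha a_k}|c_{jk}|\le C|x(0)|$.

*Decay.* For $s\ge0$ we have $\|e^{-Fs}\|\le Ce^{\alpha s}$. So the series $\sum_kG_k\Delta_k=-\sum_j\varepsilon_j$ converge absolutely, and (13) becomes
$$\chi(t)=-\sum_{a_k>t}e^{F(t-a_k)}b\Delta_k-\int_t^\infty e^{F(t-s)}Fb\,(u-\bar u)(s)\,ds .$$
Thus $|\chi(t)|\le Ce^{-\alpha t}|x(0)|$. The remaining modes of $\bar A$ have real parts below $-\alpha$ and are driven by the same jumps and pulses. They obey the same bound. ∎

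## Appendix C. Proof of Theorem 3

We use two properties of the scheduling problem.

* *Comparison.* The map (11) is monotone in the heights and the target. So raising the initial heights, or lowering the speeds with $g$ fixed, cannot lower later heights.
* *Repair.* Waiting for a time $\theta$ and then making $p$ lifts raises $y_1$ by at least $g$. We call this a *round*.

Choose coordinates in which the unstable part of (1) is
$$\dot x_+=A_+x_++(1,\dots,1)^Tu,\qquad A_+=\operatorname{diag}(\lambda_i).$$
Put $f(t)=(e^{-\lambda_1t},\dots,e^{-\lambda_pt})^T$, and let $e_i$ be the coordinate vectors.

Take finitely many slots $\tau_1<\tau_2<\cdots$ with real numbers $\ell_k$. If at least $p$ of the slots lie in $[t,\infty)$, define
$$|\zeta|_t=\min\Big\{\sum_{\tau_k\ge t}|c_k|e^{-\ell_k}:\ \zeta=\sum_{\tau_k\ge t}c_kf(\tau_k-t)\Big\},$$
$$D_j(t)=\max_{t\le\tau_{k_1}<\dots<\tau_{k_j}}\ \sum_{i=1}^j\big[\ell_{k_i}-\lambda_{p-j+i}(\tau_{k_i}-t)\big],\qquad D_0=0,\qquad\psi=D_p-D_{p-1}.$$

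**Lemma 2.** *(a) With $C$ depending only on $d$ and the $\lambda_i$,*
$$|e_i|_t\le Ce^{-\psi(t)}\ \text{ for all }i,\qquad |e_1|_t\ge C^{-1}e^{-\psi(t)} .$$
*(b) Let $t$ decrease, and let $p$ particles start at $-\infty$. Let them fall with speeds $\lambda_i$ and undergo a lift with target $\ell_k$ at $t=\tau_k$. Then $\psi(t)$ is the lowest height.*

*Proof.* (a) Take rates $\nu_1>\dots>\nu_j$ among the $\lambda_i$ and slots $n_1d<\dots<n_jd$. We claim that $|\det[e^{-\nu_i(n_ld-t)}]|$ equals the product of the diagonal entries up to constant factors.

The upper bound follows from the Leibniz formula and the rearrangement inequality. For the lower bound, remove $e^{\nu_it}$ from row $i$ and put $z_i=e^{-\nu_id}$. By [15], $\det[z_i^{n_l}]$ is the Vandermonde determinant of the $z_i$ times a Schur polynomial. That polynomial has nonnegative integer coefficients and contains the monomial $\prod_iz_i^{n_i-i+1}$. The claim follows.

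Let $v_k=e^{\ell_k}f(\tau_k-t)$ for $\tau_k\ge t$, and
$$Q(\zeta)=\frac{\max|\det[\zeta,v_{k_1},\dots,v_{k_{p-1}}]|}{\max|\det[v_{k_1},\dots,v_{k_p}]|}.$$
Linearity of the determinant gives $Q(\zeta)\le|\zeta|_t$. Cramer's rule in a maximizing basis gives $|\zeta|_t\le pQ(\zeta)$.

By the claim, the denominator is comparable to $e^{D_p}$. For $\zeta=e_1$, the numerator is comparable to $e^{D_{p-1}}$. For $\zeta=e_i$, the remaining rates are termwise at least $\lambda_2,\dots,\lambda_p$, so the numerator is at most $Ce^{D_{p-1}}$.

(b) Set $D_j=-\infty$ if fewer than $j$ slots are available. Between the slots, $D_j$ falls with speed $\lambda_{p-j+1}+\dots+\lambda_p$. At $\tau_k$ it becomes $\max\{D_j,D_{j-1}+\ell_k\}$. The sum of the $j$ highest heights obeys the same rules. ∎

### Upper bound

Take a recovering schedule with $N$ lifts and horizon $T$. Let $\bar\ell\ge0$ bound its targets. Repeat it $J$ times, keeping the original targets. By comparison, $y_1(JT)\ge0$, and a lift at time $t$ has target $\ell\le y_1(t-\theta)+g$.

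*The block.* Let $\varsigma$ denote physical time in units of $L$. A packet of *level* $l$ has weight $e^{Ll}$. One block contains the following units:

* For each lift at time $t$ with target $\ell$, there is a single packet at $\varsigma=JT-t$, of level $\ell+\varsigma/J$.
* For $i=0,\dots,I$, there is a burst at $\varsigma=JT+i\theta$, of level $\bar\ell+T+1-ig/2$.

Here $I$ is the least integer that makes the last level nonpositive. It does not depend on $J$. The next block starts at $\varsigma=JT+(I+1)\theta$.

To fit the slots, put $\Xi=h+\eta_M+(n+2)d$. Start the $k$th unit, $k\ge1$, at the first slot not earlier than $L\varsigma+k\Xi$. Postpone the next block by $\Xi$ times the number of units, rounded up to a slot. Units whose values of $\varsigma$ differ by at least $\theta$ are then at least $\tau_M$ apart. For fixed $J$, these shifts are $O(1)$ as $L\to\infty$, so they change each $D_j$ by $O(1)$.

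For small $\alpha$ we have $F=\operatorname{diag}(A_+,F_0)$, where $F_0$ has imaginary spectrum. We scale the unstable part of $b$ to $(1,\dots,1)^T$. Over times of order $L$, $\|e^{\pm F_0t}\|=e^{o(L)}$. We now check (9) with $|\Delta|=1$.

*Single packets.* Take the packet of the lift $(t,\ell)$, sent at $\varsigma=JT-t$. Apply Lemma 2 to the single packets of its block from $\varsigma+\theta$ on, together with $p$ packets of the first burst. Give them the levels "target $+\,(\varsigma+\theta)/J$", where the target of a burst packet is $0$. These levels exceed neither the actual ones nor $\bar\ell+T$. Then
$$\psi=L\big[y_1(t-\theta)+(\varsigma+\theta)/J\big]+O(1).$$
After propagation over the time $r$, the vector in (9), including the factor $\mu_Mw_k/2$, has an unstable part of size at most $Ce^{L(\ell+\varsigma/J-g)}$. So this part has an expansion of cost at most $Ce^{-L\theta/J}$.

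The coefficients of that expansion are at most $Ce^{L(\bar\ell+T)}$. What remains lies in the $F_0$-coordinates and has size at most $e^{L(\bar\ell+T+o(1))}$. By (8), the first burst cancels it at cost $e^{-L(1-o(1))}$.

*Bursts.* For $i<I$, expand over the next burst. The cost is at most $Ce^{-Lg/2}$. The last burst has level at most $0$, and $y_1(JT)\ge0$. The argument for single packets, applied to the whole next block, bounds its cost by $Ce^{-Lg}+e^{-L(1-o(1))}$.

For large $L$, all these costs are below $1/4$. Multiply the weights by $e^{-\alpha\vartheta_k}$, with $\alpha$ so small that this factor changes by at most $2$ over two blocks. Then Lemma 1 applies with $q=1/2$, and
$$\limsup_{L\to\infty}L\rho^*\le\frac{JN+(I+1)(n+1)}{JT}.$$
Let $J\to\infty$ and take the infimum over the schedules. This gives $\limsup L\rho^*\le R(\theta)$.

### Lower bound

Write $R=R(\theta)$ and fix $\varepsilon>0$. Suppose that a stabilizing controller has workload below $(R-\varepsilon)/L$. We derive a contradiction for all large $L$. The constants $C$ below depend only on $d$ and the $\lambda_i$.

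Fix admissible $s_k,\eta_k$. Attach to the slots independent delays $\mu$, uniform on $[0,\mu_M]$. The vector $e^{-A_+(t-r_1)}\dot x_+(t)$ changes only at arrivals. A packet sent at $\tau$ with increment $\Delta$ adds $f(\tau+\mu)\Delta$ to it. Choose $x(0)$ so that its initial value is $e_1$.

*Step 1: weights for a fixed pattern.* Fix $J$ and a set $S$ of slots in $[0,Jd)$. Let $t'$ be the first slot not earlier than $Jd+r$. Add $p$ fictitious packets with $\ell_k=0$ in consecutive slots starting at $t'$. For $\tau_k\in S$, define backwards in time
$$\ell_k=L-\lambda_1r+\psi(\tau_k+r).\tag{14}$$
Consider the schedule with horizon $T=t'/L$ and lifts at the times $(t'-\tau_k)/L$, $\tau_k\in S$. At $t'$, the heights of Lemma 2(b) are nonpositive. So comparison gives
$$\psi(0)\le Ly_1(T).\tag{15}$$

*Step 2: a potential.* For each $\tau_k\in S$, consider two events.

* At time $\tau_k$ the packet is *sent*, and we add $f(\tau_k)\Delta_k$ to a vector $Y$, initially $e_1$.
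* At time $\tau_k+r$ its delay is *revealed*, and we add $[f(\tau_k+\mu_k)-f(\tau_k)]\Delta_k$ to $Y$.

In a tie, the revelation comes first. Every decision of the controller depends only on delays already revealed.

Let $\|Y\|$ be the least value of $\sum|c_k|e^{-\ell_k}$ over expansions $Y=\sum c_kf(\tau_k)$ in the packets not yet sent, including the fictitious ones. Put
$$U=\|Y\|+\sum_{k\ \text{sent, not revealed}}|\Delta_k|e^{-\ell_k}.$$
Sending does not decrease $U$, by the definition of $\|\cdot\|$.

At the revelation of packet $k$, the norm is $\|\zeta\|=|e^{A_+t}\zeta|_t$ with $t=\tau_k+r$. For $\mu,\mu'\in[0,\mu_M]$, the $i$th entry of $e^{A_+t}[f(\tau_k+\mu)-f(\tau_k+\mu')]$ is $e^{\lambda_ir}(e^{-\lambda_i\mu}-e^{-\lambda_i\mu'})$. For large $L$ the first entry dominates. Lemma 2(a) and (14) then give
$$C^{-1}\frac{|\mu-\mu'|}{\mu_M}\,e^{-\ell_k}\le\|f(\tau_k+\mu)-f(\tau_k+\mu')\|\le C\frac{|\mu-\mu'|}{\mu_M}\,e^{-\ell_k}.\tag{16}$$

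Let $U'$ be the potential after the revelation, and let $\beta=|\Delta_k|e^{-\ell_k}$. By (16), $U'\ge U-C_1\beta$. If $\beta\le U/(2C_1)$, then $U'\ge U/2$. Otherwise, (16) shows that the set of $\mu_k$ with $U'\le aU$ has diameter at most $Ca\mu_M$, for every $a>0$. In both cases,
$$\mathbb E\big[(U')^{-1/2}\mid\text{earlier events}\big]\le CU^{-1/2}.\tag{17}$$

*Step 3: probability of a pattern.* Let $\mathcal E_S$ be the event that the controller uses exactly the slots $S$ in $[0,Jd)$. On $\mathcal E_S$, the final value of $Y$ is $e^{-A_+Jd}\dot x_+((Jd+r_1)^-)$. By (10) and stability, the final value of $U$ is then at most some $U_*$ independent of $J$ and $S$. Initially, $U=|e_1|_0\ge C^{-1}e^{-\psi(0)}$.

Iterate (17), carrying the indicator that the decisions made so far agree with $S$. This yields
$$\mathbb P(\mathcal E_S)\le U_*^{1/2}\,C^{|S|+1}e^{\psi(0)/2}.\tag{18}$$

*Step 4: summation.* Call $S$ *sparse* if $|S|\le(R-\varepsilon)Jd/L$. By the workload bound, the actual pattern is sparse with probability tending to $1$ as $J\to\infty$.

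Let $S$ be sparse and $G=\max\{0,-y_1(T)\}$. Appending $\lceil G/g\rceil$ rounds makes its schedule recovering. Hence $RT\le|S|+p(G/g+1)$. Since $T\ge Jd/L$, (15) gives, for large $J$,
$$\psi(0)\le L-g\varepsilon Jd/p .$$
Moreover,
$$\sum_{S\text{ sparse}}C^{|S|}\le(CL)^{RJd/L}\sum_SL^{-|S|}\le(CL)^{RJd/L}e^{J/L}.$$
By (18), the probability of a sparse pattern is at most a factor independent of $J$ times
$$\exp\Big\{J\Big[\frac{Rd\ln(CL)+1}{L}-\frac{g\varepsilon d}{2p}\Big]\Big\}.$$
For large $L$ the bracket is negative, so this probability tends to $0$. The contradiction proves $\liminf L\rho^*\ge R(\theta)$. ∎

## Appendix D. Proof of Proposition 1

*Lower bound.* Take a recovering schedule and replace the speeds by $\min\{\lambda_i,\lambda_k\}$, keeping $g$. By comparison, it still recovers. The lowest height now falls with speed $\lambda_k$. So a lift raises the sum of the heights by at most $g+\lambda_k\theta=1-(\lambda_1-\lambda_k)\theta$. Between the lifts, the sum falls with speed $k\lambda_k+\lambda_{k+1}+\dots+\lambda_p$. Its final value is nonnegative. Hence $R\ge R_-\ge H$.

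*Groups of lifts.* For an integer $l\ge1$, let $\Sigma_l=\lambda_1+\lambda_{l+1}+\lambda_{2l+1}+\cdots$, with indices up to $p$. We claim that
$$R\le l\Sigma_l\quad\text{if }\theta\Sigma_l\le1 .\tag{19}$$
Make $l$ lifts at every positive multiple of $1/\Sigma_l$. Put $\beta_1=0$ and $\beta_{j+1}=\beta_j+\lambda_{jl+1}/\Sigma_l$ for $jl<p$. The largest $\beta_j$ equals $1-\lambda_1/\Sigma_l$.

Suppose that $y_i\ge a+\beta_{\lceil i/l\rceil}$ for all $i$ at the start of a period. Just before the next lifts, $y_{i+l}\ge a+\beta_{\lceil i/l\rceil}$ whenever $i+l\le p$, and the target is at least $a+1-\lambda_1/\Sigma_l$. So the lifts restore the same inequalities. These hold initially with $a=-1$. After any number of periods, $\lceil1/g\rceil$ rounds therefore make the schedule recovering. This proves (19).

Taking $l=1$ gives $R=H$ for $\theta\le1/H$. Taking $l=p$ gives $R\le p\lambda_1$.

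*The factor three.* Let $\theta>1/H$ and $k=\lceil\theta R_-\rceil\le p$. The $k$th term in the definition of $R_-$ gives $\sum_{i>k}\lambda_i\le gR_-$. Take $l=2k-1$. For $j\ge1$, bound $\lambda_{jl+1}$ by the mean of the $k$ eigenvalues ending with it. These groups are disjoint and have indices above $k$. Hence
$$\Sigma_l-\lambda_1\le gR_-/k\le g/\theta,$$
that is, $\theta\Sigma_l\le1$. By (19), $R\le l/\theta\le2R_-+1/\theta\le3R_-$.

*Two modes.* Let $p=2$ and $\theta>1/H$. Make one lift every $\theta$ time units. If $y_2-y_1=(1-(\lambda_1-\lambda_2)\theta)/2$ at the start of a period, then the period reproduces this configuration, lowered by $\gamma=(H\theta-1)/2$. By comparison, $y_1\ge-J\gamma-1$ after $J$ periods. Appending $\lceil(J\gamma+1)/g\rceil$ rounds and letting $J\to\infty$, we obtain
$$R\le\frac{g+2\gamma}{(g+\gamma)\theta}=\frac{2\lambda_2}{1-(\lambda_1-\lambda_2)\theta}\le R_- .\qquad∎$$
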